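\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pto}{\overset{p}{\to}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Sample-Split Justification\\ of Conditional Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
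\maketitle

\begin{abstract}
Beutner, Heinemann and Smeekes compared two estimators of a conditional object in a time series. One takes its parameter estimate from an independent copy of the series, the other from an initial segment of the series itself. They showed that the two conditional error distributions merge in probability, provided that the prediction function is smooth and forgets its distant past, the parameter estimator has a limit law, and the sample is split into suitably long, weakly dependent parts. We give a short, self-contained proof of this theorem. After a small amount of noise is added to the estimation error, the result follows from the mean value theorem and dominated convergence; no compactness argument or metrization theorem is needed. Under the original conditions on the estimated limit law, the accompanying theorems on coverage and on equivalence with the standard intervals follow from the same two lemmas.
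\end{abstract}

\section{Introduction}

A confidence interval for tomorrow's conditional mean or variance makes two conflicting demands on a time series. The observations have to be held fixed, because they determine the target. They also have to vary, because they are the only source of estimation error. A traditional way out, found already in \citet{akaike}, is to imagine that the parameter is estimated from an independent copy of the series, although such a copy is seldom available \citep{phillips}. \citet{bhs}, henceforth BHS, showed that one can instead estimate on an initial segment of the sample and condition on a final segment. Their main theorem says that the conditional error distributions of the two procedures merge in probability. Two companion theorems give the conditional coverage of the resulting intervals and relate them to the intervals used in practice.\footnote{All numbering and all comparisons of proofs refer to the arXiv version of BHS dated January 2019.}

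The difficulty in the main theorem is one of uniformity. Weak dependence is assumed for one fixed test function at a time. The conclusion involves a supremum over test functions, each composed with a random gradient that need not converge. Following \citet[Theorem 11.3.3]{dudley}, BHS restrict the test functions to a compact set, extract a finite net by the Arzel\`a--Ascoli theorem, and control the random mass outside an enlargement of that set. They then truncate the gradient to obtain a conditional Slutsky lemma, related to one of \citet{belyaev}, and apply it three times. The passage from single test functions to their supremum is also available in general form: see \citet[Section 2]{duembgen}, \citet[Lemma 2.5]{buecher} and, in a study of sample splitting, \citet[Proposition 5]{lunde}. \citet{kojevnikov} develops a calculus of almost surely merging conditional laws, including a bound for their Lipschitz images. Quoting these results shortens the proof of BHS, but only by moving the uniformity argument into a reference.

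In this paper we replace that argument by a single inequality. Convolve the conditional law of the scaled parameter error with a narrow Lipschitz kernel. The resulting density, at any given point, is the integral of one fixed test function, so it converges by assumption. Pointwise convergence of densities gives convergence in $L^1$, and the $L^1$ distance controls all bounded functions at once, however they depend on the data. The cost of the convolution is the width of the kernel times the length of the gradient. This takes the place of both the compactness lemma and the truncation argument of BHS. Moreover, the inequality does not require the gradient to be observable. We can therefore compare every distribution in the theory, exact or estimated, with one reference law.

The tools are classical. The step from pointwise to $L^1$ convergence is due to \citet{scheffe}, and for random densities to \citet{glick}; we include its short proof. Smoothing is familiar from proofs of L\'evy's continuity theorem. Its closest use that we know of is in \citet[proof of Lemma 2.3(e)]{kojevnikov}, who bounds the bounded Lipschitz distance by the $L^1$ distance of Gaussian convolutions, and controls the latter by Fourier inversion and a compact set. From BHS we keep the linearization, the comparison with a linear image of the limit law, and the idea of bracketing estimated quantiles by exact ones. The theorems are theirs; our contribution is the shorter proof.

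Section \ref{sec:setup} fixes the notation. Section \ref{sec:asy} states the assumptions and results, and Section \ref{sec:concl} comments on the scope of the method. Appendix \ref{app:A} derives the theorems from two lemmas, which are proved in Appendix \ref{app:B}.

\section{General Setup}\label{sec:setup}

\subsection{The Prediction Function}

Consider a real-valued process $\{X_t\}$ whose true parameter $\theta_0$ is an interior point of $\Theta\subseteq\R^r$. For a given map $\psi:\R^\infty\times\Theta\to\R$ put
\[
\psi_{T+1}(\theta)=\psi(X_T,X_{T-1},\dots;\theta).
\]
The target of inference is $\psi_{T+1}(\theta_0)$. If only the observations from time $t_1\ge1$ onwards are used, the earlier ones are replaced by fixed constants $\{c_t\}$ and $\{s_t\}$:
\[
\psi_{T+1,t_1}(\theta)=\psi(X_T,\dots,X_{t_1},c_{t_1-1},\dots,c_1,s_0,s_{-1},\dots;\theta).
\]
BHS denote this function by $\psi^s_{T+1}(\X^c_{t_1:T};\theta)$. We write $\X_{1:n}=(X_1,\dots,X_n)'$ and $\I_{t_1:T}=\sigma(X_{t_1},\dots,X_T)$. Gradients $\nabla$ and Hessians $\nabla^2$ are taken in $\theta$, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix.

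\begin{example}
In the stationary autoregression $X_t=\theta_0X_{t-1}+\varepsilon_t$, with $|\theta_0|<1$ and independent standard normal innovations, the conditional mean corresponds to $\psi_{T+1}(\theta)=\theta X_T$.
\end{example}

\subsection{Three Estimation Schemes}

Let $\hat\theta(\cdot)$ be an estimator, $\{Y_t\}$ a second process, and $T_E<T_P\le T$ positive integers depending on $T$. A scheme specifies the starting time $t_1$ and the estimation sample, whose size we call $n$.
\begin{center}
\begin{tabular}{lccc}
\hline
Scheme & $t_1$ & Estimation sample & $n$\\
\hline
2IP (two independent processes) & $1$ & $\Y_{1:T}$ & $T$\\
SPL (sample split) & $T_P$ & $\X_{1:T_E}$ & $T_E$\\
STA (standard practice) & $1$ & $\X_{1:T}$ & $T$\\
\hline
\end{tabular}
\end{center}
In each scheme, $\hat\theta_T$ is the estimator computed from the estimation sample and $\hat\psi_{T+1}=\psi_{T+1,t_1}(\hat\theta_T)$. Given positive constants $m_T\to\infty$, the scaled errors are
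\[
Z_T=m_n(\hat\theta_T-\theta_0),\qquad M_T=m_T\big(\hat\psi_{T+1}-\psi_{T+1}(\theta_0)\big).
\]
Let $F_T$ be a regular conditional distribution of $M_T$ given $\I_{t_1:T}$. We identify distributions with their cdfs, and we attach the name of the scheme as a superscript only when needed.

\section{Asymptotic Justification}\label{sec:asy}

\subsection{Merging}

For a real function $f$ on a Euclidean space, let $\|f\|_{BL}$ be the sum of its supremum norm and its Lipschitz constant. Let $BL$ be the set of $h:\R^r\to\R$ with $\|h\|_{BL}<\infty$. For distributions on $\R$ put
\[
d_{BL}(F,G)=\sup_{\|f\|_{BL}\le1}\Big|\int f\,dF-\int f\,dG\Big|.
\]
The supremum is unchanged if $f$ is restricted to a countable subset that is dense for locally uniform convergence. In particular, it is measurable when $F$ and $G$ are random.

\begin{definition}[Merging in Probability]
For random distributions $F_T$ and $G_T$ on $\R$ we write $F_T\approx G_T$, and say that they merge in probability, when $d_{BL}(F_T,G_T)\pto0$.
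\end{definition}

By the triangle inequality, $\approx$ is an equivalence relation. For $v\in\R^r$ and a distribution $Q$ on $\R^r$, we denote by $v'Q$ the image of $Q$ under $z\mapsto v'z$. When $v$ and $Q$ are random, the image is formed separately for each outcome.

\subsection{Merging of the 2IP and SPL Distributions}

The following conditions are those of BHS, with their numbering.

\begin{assumption}[General Assumptions]\label{as:1}\leavevmode
\begin{itemize}
\item[1.a] The law of $m_T(\hat\theta(\X_{1:T})-\theta_0)$ converges weakly to a distribution $G_\infty$.
\item[1.b] As a function of $\theta$, $\psi$ is continuous on $\Theta$ and twice differentiable in its interior.
\item[1.c] The gradient $w_T:=\nabla\psi_{T+1}(\theta_0)$ is $O_p(1)$.
\item[1.d] There is an open neighborhood $\mathscr V$ of $\theta_0$ with $\sup_{\theta\in\mathscr V}\|\nabla^2\psi_{T+1}(\theta)\|=O_p(1)$.
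\item[1.e] There is a sequence $l_T\to\infty$ such that, whenever $(T-t_1)/l_T\to\infty$, each of
\begin{gather*}
m_T\big(\psi_{T+1,t_1}(\theta_0)-\psi_{T+1}(\theta_0)\big),\qquad \nabla\psi_{T+1,t_1}(\theta_0)-w_T,\\
\sup_{\theta\in\mathscr V}\big\|\nabla^2\psi_{T+1,t_1}(\theta)-\nabla^2\psi_{T+1}(\theta)\big\|
\end{gather*}
is $o_p(1)$.
\end{itemize}
\end{assumption}

As in BHS, Assumption 1.e is understood to cover $t_1=1$. This is automatic under Assumption 3.a below.

\begin{assumption}[Two Independent Processes]\label{as:2}\leavevmode
\begin{itemize}
\item[2.a] The processes $\{X_t\}$ and $\{Y_t\}$ live on one probability space and have the same law.
\item[2.b] They are independent.
\end{itemize}
\end{assumption}

\begin{assumption}[Sample Split]\label{as:3}\leavevmode
\begin{itemize}
\item[3.a] The split points $T_E<T_P$ obey $(T-T_P)/l_T\to\infty$ and $m_{T_E}/m_T\to1$.
\item[3.b] The law of $\{X_t\}$ is invariant under time shifts.
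\item[3.c] For every $h\in BL$, \ $\EE[h(Z_T^{SPL})\mid\I_{T_P:T}]-\EE[h(Z_T^{SPL})]\pto0$.
\end{itemize}
\end{assumption}

\citet{framework} verify these conditions for several ARMA and GARCH-type models. BHS note that Assumption 3.b can be weakened, and we shall not use it at all. Our reference law is
\begin{equation}\label{eq:H}
H_T=w_T'G_\infty .
\end{equation}
It may depend on the unobserved infinite past, but it does not depend on the scheme.

\begin{theorem}[Merging of 2IP and SPL]\label{thm:1}
Let Assumption \ref{as:1} hold. Then Assumption \ref{as:2} implies $F_T^{2IP}\approx H_T$, and Assumptions 3.a and 3.c imply $F_T^{SPL}\approx H_T$. In particular, Assumptions \ref{as:1}--\ref{as:3} imply $F_T^{2IP}\approx F_T^{SPL}$.
\end{theorem}

\begin{examplecont}
For least squares and $m_T=\sqrt T$ we have $G_\infty=N(0,1-\theta_0^2)$ and $w_T=X_T$. The reference law $H_T=N\big(0,(1-\theta_0^2)X_T^2\big)$ thus keeps moving with the last observation.
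\end{examplecont}

\subsection{Interval Construction}

To obtain intervals, both ingredients of \eqref{eq:H} are estimated.

\begin{assumption}[Estimator of the Limit Law]\label{as:4}
There is a distribution $\widehat G(\X_{1:T})$ on $\R^r$, computed from the sample, with $\int h\,d\widehat G(\X_{1:T})\pto\int h\,dG_\infty$ for every $h\in BL$.
\end{assumption}

In each scheme, let $\widehat G_T$ be this estimator computed from the estimation sample, and put
\[
\hat v_T=\nabla\psi_{T+1,t_1}(\hat\theta_T),\qquad \widehat F_T=\hat v_T'\widehat G_T .
\]
We set $\hat v_T=0$ if $\hat\theta_T$ is not interior to $\Theta$. Quantiles are given by $F^{-1}(u)=\inf\{\tau:F(\tau)\ge u\}$, which may be infinite for $u\in\{0,1\}$. For $\gamma_1,\gamma_2\in[0,1)$ with $\gamma=\gamma_1+\gamma_2\le1$, the interval of BHS is
\begin{equation}\label{eq:I}
I_\gamma=\bigg[\hat\psi_{T+1}-\frac{\widehat F_T^{-1}(1-\gamma_2)}{m_T},\ \hat\psi_{T+1}-\frac{\widehat F_T^{-1}(\gamma_1)}{m_T}\bigg].
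\end{equation}
Random functions $\phi_T$ are \emph{stochastically uniformly equicontinuous} if, for all $\epsilon,\eta>0$, there is a $\delta>0$ such that
\[
\PP\Big[\sup_{|x-y|<\delta}|\phi_T(x)-\phi_T(y)|>\epsilon\Big]<\eta\qquad\text{for all large }T.
\]
They are \emph{stochastically equicontinuous at $u$} if the same holds with $y$ fixed at $u$.

\begin{theorem}[Asymptotic Coverage]\label{thm:2}
Let Assumptions \ref{as:1} and \ref{as:4} hold. Consider either the 2IP scheme under Assumption \ref{as:2}, or the SPL scheme under Assumptions 3.a and 3.c.
\begin{enumerate}
\item[(a)] We have $F_T\approx\widehat F_T$.
\item[(b)] If the cdfs $\widehat F_T$ are stochastically uniformly equicontinuous, then
\[
\PP\big[\psi_{T+1}(\theta_0)\in I_\gamma\mid\I_{t_1:T}\big]\pto1-\gamma .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Equivalence of the STA and SPL Intervals]\label{thm:3}
Let Assumptions \ref{as:1} and 3.a hold.
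\begin{enumerate}
\item[(a)] (Location) We have $\hat\psi^{STA}_{T+1}-\hat\psi^{SPL}_{T+1}=O_p(1/m_T)=o_p(1)$.
\item[(b)] (Length) If Assumption \ref{as:4} holds and $(\widehat F_T^{SPL})^{-1}$ is stochastically equicontinuous at $u\in(0,1)$, then $(\widehat F_T^{STA})^{-1}(u)-(\widehat F_T^{SPL})^{-1}(u)\pto0$.
\end{enumerate}
\end{theorem}

\begin{remark}
BHS state part (b) at $u=\gamma_1$ and $u=1-\gamma_2$. Their continuity condition is defined, in their Lemma 8, for $u\in(0,1)$, so the range of $u$ is the same as here.
\end{remark}

\subsection{The Normal Case}

When the limit law is normal, the continuity conditions simplify. The following statement contains Corollaries 1 and 2 of BHS.

\begin{corollary}[Normality]\label{cor:1}
Suppose that $G_\infty=N(0,\Upsilon_0)$, and that $\hat\Upsilon(\X_{1:T})$ is a covariance matrix with $\hat\Upsilon(\X_{1:T})\pto\Upsilon_0$. Take $\widehat G(\cdot)=N(0,\hat\Upsilon(\cdot))$, so that $\widehat F_T$ is a centered normal law, and call its variance $\hat\sigma_T^2$. Then Assumption \ref{as:4} holds. The equicontinuity condition in Theorem \ref{thm:2}(b) follows from $1/\hat\sigma_T^2=O_p(1)$, and the one in Theorem \ref{thm:3}(b) follows from Assumptions \ref{as:1} and 3.a.
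\end{corollary}

\section{Conclusion}\label{sec:concl}

The sample-split justification rests on one fact: under the stated assumptions, the two exact laws $F_T^{2IP}$ and $F_T^{SPL}$ and the three estimated laws $\widehat F_T$ all merge with $w_T'G_\infty$. Smoothing proves this directly from convergence of single test functions. The argument uses that the parameter is finite-dimensional and that $G_\infty$ is a fixed law, whose smoothed density serves as a dominating function. Both features belong to the setting of BHS. The general results cited in the introduction also cover other spaces or drifting comparison laws, which we do not address.

\begin{thebibliography}{99}

\bibitem[Akaike(1969)]{akaike}
Akaike, H. (1969). Fitting autoregressive models for prediction. \emph{Annals of the Institute of Statistical Mathematics} 21, 243--247.

\bibitem[Belyaev and Sj\"ostedt-de~Luna(2000)]{belyaev}
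Belyaev, Y. and S. Sj\"ostedt-de Luna (2000). Weakly approaching sequences of random distributions. \emph{Journal of Applied Probability} 37, 807--822.

\bibitem[Beutner, Heinemann, and Smeekes(2019)]{framework}
Beutner, E., A. Heinemann, and S. Smeekes (2019). A general framework for prediction in time series models. arXiv:1902.01622.

\bibitem[Beutner, Heinemann, and Smeekes(2021)]{bhs}
Beutner, E., A. Heinemann, and S. Smeekes (2021). A justification of conditional confidence intervals. \emph{Electronic Journal of Statistics} 15, 2517--2565. arXiv:1710.00643.

\bibitem[B\"ucher and Kojadinovic(2019)]{buecher}
B\"ucher, A. and I. Kojadinovic (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{Journal of Theoretical Probability} 32, 1145--1165. arXiv:1706.01031.

\bibitem[Dudley(2002)]{dudley}
Dudley, R. M. (2002). \emph{Real Analysis and Probability}. Cambridge: Cambridge University Press.

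\bibitem[D\"umbgen and Del~Conte-Zerial(2013)]{duembgen}
D\"umbgen, L. and P. Del Conte-Zerial (2013). On low-dimensional projections of high-dimensional distributions. \emph{IMS Collections} 9, 91--104.

\bibitem[Glick(1974)]{glick}
Glick, N. (1974). Consistency conditions for probability estimators and integrals of density estimators. \emph{Utilitas Mathematica} 6, 61--74.

\bibitem[Kallenberg(2002)]{kallenberg}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability} (2nd ed.). New York: Springer.

\bibitem[Kojevnikov(2026)]{kojevnikov}
Kojevnikov, D. (2026). On the conditional consistency of the bootstrap. arXiv:2611.02243.

\bibitem[Lunde(2019)]{lunde}
Lunde, R. (2019). Sample splitting and weak assumption inference for time series. arXiv:1902.07425.

\bibitem[Phillips(1979)]{phillips}
Phillips, P. C. B. (1979). The sampling distribution of forecasts from a first-order autoregression. \emph{Journal of Econometrics} 9, 241--261.

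\bibitem[Scheff\'e(1947)]{scheffe}
Scheff\'e, H. (1947). A useful convergence theorem for probability distributions. \emph{Annals of Mathematical Statistics} 18, 434--438.

\end{thebibliography}

\appendix

\section{Lemmas and Proofs of Theorems}\label{app:A}

We use the basic rule for regular conditional distributions \citep[Theorem 6.4]{kallenberg}: if $Q$ is the conditional distribution of $Z$ given $\I$, and $V$ is $\I$-measurable, then $\EE[\phi(V,Z)\mid\I]=\int\phi(V,z)\,dQ(z)$ almost surely for bounded measurable $\phi$.

\subsection{Lemmas}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $Q_T$ be random distributions and $G$ a fixed distribution on $\R^r$, with $\int h\,dQ_T\pto\int h\,dG$ for every $h\in BL$. Let $v_T$ and $w_T$ be any random vectors with $w_T=O_p(1)$ and $v_T-w_T=o_p(1)$. Then $v_T'Q_T\approx w_T'G$.
\end{lemma}

\begin{lemma}[Linearization]\label{lem:lin}
Consider any of the three schemes under Assumption \ref{as:1}, adding Assumption 2.a for 2IP and Assumption 3.a for SPL. Then
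\[
Z_T\overset{d}{\to}G_\infty,\qquad \hat v_T=w_T+o_p(1),\qquad M_T=w_T'Z_T+o_p(1).
\]
\end{lemma}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Take either scheme. Let $Q_T$ be the conditional distribution of $Z_T$ given $\I_{t_1:T}$, and let $v_T=\nabla\psi_{T+1,t_1}(\theta_0)$. For $h\in BL$, Assumption 2.b or 3.c and Lemma \ref{lem:lin} give
\[
\int h\,dQ_T=\EE[h(Z_T)]+o_p(1)\pto\int h\,dG_\infty .
\]
Since $w_T=O_p(1)$ and $v_T-w_T=o_p(1)$ by Assumptions 1.c and 1.e, Lemma \ref{lem:smooth} yields $v_T'Q_T\approx H_T$.

The vector $v_T$ is $\I_{t_1:T}$-measurable, so $v_T'Q_T$ is the conditional distribution of $v_T'Z_T$. As $|f(a)-f(b)|\le\min\{2,|a-b|\}$ when $\|f\|_{BL}\le1$, almost surely
\[
d_{BL}(F_T,v_T'Q_T)\le\EE\big[\min\{2,|M_T-v_T'Z_T|\}\mid\I_{t_1:T}\big].
\]
By Lemma \ref{lem:lin}, $M_T-v_T'Z_T=(w_T-v_T)'Z_T+o_p(1)=o_p(1)$, so the mean of the right-hand side tends to zero. Hence $F_T\approx v_T'Q_T\approx H_T$.
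\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
(a) In each scheme covered by Lemma \ref{lem:lin}, the estimation sample has the law of $\X_{1:n}$, and $n\to\infty$ because $m_n\to\infty$. By Assumption \ref{as:4} we may therefore apply Lemma \ref{lem:smooth} to $\widehat G_T$ and $\hat v_T$. This gives
\begin{equation}\label{eq:hatF}
\widehat F_T\approx H_T ,
\end{equation}
and (a) follows from Theorem \ref{thm:1}.

(b) The function that equals $1$ up to $\tau$, equals $0$ from $\tau+\delta$ on, and is linear in between has $\|\cdot\|_{BL}$-norm $1+1/\delta$. So any two cdfs with $(1+1/\delta)\,d_{BL}(F,G)\le\delta$ satisfy
\begin{equation}\label{eq:ramp}
G(\tau-\delta)-\delta\le F(\tau)\le G(\tau+\delta)+\delta\qquad\text{for all }\tau .
\end{equation}
Fix $u\in(0,1)$ and $0<2\epsilon<\min\{u,1-u\}$. Let $A_T$ be the event that \eqref{eq:ramp} holds for $(F,G)=(F_T,\widehat F_T)$ and that $\widehat F_T(\tau+2\delta)-\widehat F_T(\tau)\le\epsilon$ for all $\tau$. By equicontinuity and (a), we can choose $\delta\in(0,\epsilon]$ so that $\PP[A_T^c]\le\epsilon$ for large $T$. On $A_T$, the quantile $\xi_T=\widehat F_T^{-1}(u)$ satisfies
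\begin{align*}
F_T(\xi_T-\delta)&\ge\widehat F_T(\xi_T-2\delta)-\delta\ge\widehat F_T(\xi_T)-2\epsilon\ge u-2\epsilon,\\
F_T(\xi_T)&\le\widehat F_T(\xi_T+\delta)+\delta\le\widehat F_T(\xi_T-\delta)+2\epsilon<u+2\epsilon .
\end{align*}
Thus $a_T<\xi_T<b_T$ on $A_T$, where $a_T=F_T^{-1}(u-2\epsilon)$ and $b_T=F_T^{-1}(u+2\epsilon)$. These two bounds are $\I_{t_1:T}$-measurable, whence
\begin{align*}
\PP[M_T\le a_T\mid\I_{t_1:T}]&=F_T(a_T)\ge u-2\epsilon,\\
\PP[M_T<b_T\mid\I_{t_1:T}]&=F_T(b_T-)\le u+2\epsilon .
\end{align*}
It follows that both
\begin{equation}\label{eq:two}
\PP\big[M_T\le\widehat F_T^{-1}(u)\mid\I_{t_1:T}\big]\qquad\text{and}\qquad\PP\big[M_T<\widehat F_T^{-1}(u)\mid\I_{t_1:T}\big]
\end{equation}
differ from $u$ by at most $2\epsilon+\PP[A_T^c\mid\I_{t_1:T}]$, whose mean is at most $3\epsilon$ for large $T$. As $\epsilon$ is arbitrary, both converge to $u$ in probability. They are monotone in $u$ and lie in $[0,1]$, so this extends to $u=0$ and $u=1$. By \eqref{eq:I}, the conditional coverage is the first probability in \eqref{eq:two} at $u=1-\gamma_2$ minus the second at $u=\gamma_1$.
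\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
(a) The difference equals $(M_T^{STA}-M_T^{SPL})/m_T$, and both scaled errors are $O_p(1)$ by Lemma \ref{lem:lin}.

(b) Write $F=\widehat F_T^{STA}$ and $G=\widehat F_T^{SPL}$, and fix $0<\delta<\min\{u,1-u\}$. Relation \eqref{eq:hatF} used only Assumption \ref{as:4} and the hypotheses of Lemma \ref{lem:lin}, so $F\approx H_T\approx G$. Hence \eqref{eq:ramp} holds with probability tending to one. Its upper bound at $\tau=F^{-1}(u)$ and its lower bound at $\tau=G^{-1}(u+\delta)+\delta$ give
\[
G^{-1}(u-\delta)-\delta\le F^{-1}(u)\le G^{-1}(u+\delta)+\delta .
\]
Subtract $G^{-1}(u)$, let $T\to\infty$ and then $\delta\to0$, and use equicontinuity at $u$.
\end{proof}

\section{Additional Proofs}\label{app:B}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Fix $\delta>0$, and let $k$ be the probability density on $\R^r$ proportional to $(\delta-\|x\|)^+$. Then
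\[
q_T(x)=\int k(x-z)\,dQ_T(z)\qquad\text{and}\qquad q(x)=\int k(x-z)\,dG(z)
\]
are probability densities. Since $k(x-\cdot)\in BL$, we have $q_T(x)\pto q(x)$ for every $x$.

Let $\|f\|_{BL}\le1$. For all $v$ and $z$, the value $f(v'z)$ is within $\delta\|v\|$ of $\int f(v'x)k(x-z)\,dx$. Integrating over $z$, we find that $\int f(v_T'z)\,dQ_T(z)-\int f(w_T'z)\,dG(z)$ is within $\delta(\|v_T\|+\|w_T\|)$ of
\[
\int f(v_T'x)\big(q_T(x)-q(x)\big)\,dx+\int\big(f(v_T'x)-f(w_T'x)\big)q(x)\,dx .
\]
Both densities integrate to one, so $\int|q_T-q|=2\int(q-q_T)^+$. Taking the supremum over $f$ gives
\begin{equation}\label{eq:key}
d_{BL}(v_T'Q_T,w_T'G)\le\delta\big(\|v_T\|+\|w_T\|\big)+\int D_T(x)\,dx,
\end{equation}
where
\[
D_T(x)=2\big(q(x)-q_T(x)\big)^++q(x)\min\{2,|(v_T-w_T)'x|\}.
\]
For every $x$ we have $D_T(x)\pto0$ and $0\le D_T(x)\le4q(x)$, so $\EE[D_T(x)]\to0$. Being continuous in $x$, $D_T$ is jointly measurable. Fubini's theorem and dominated convergence now give $\EE\int D_T(x)\,dx\to0$. The other term in \eqref{eq:key} is $\delta$ times an $O_p(1)$ sequence that does not depend on $\delta$. Since $\delta$ is arbitrary, the lemma follows.
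\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
In every scheme $m_n/m_T\to1$. This forces $m_n\to\infty$ and hence $n\to\infty$. The estimation sample has the law of $\X_{1:n}$, so Assumption 1.a gives $Z_T\overset{d}{\to}G_\infty$. In particular, $Z_T=O_p(1)$ and $\hat\theta_T\pto\theta_0$.

We may therefore work on the event, of probability tending to one, that $\hat\theta_T$ lies in a fixed open ball around $\theta_0$ contained in $\mathscr V\cap\Theta$. Write $g_T=\psi_{T+1,t_1}$, and let $K_T=O_p(1)$ be the sum of the suprema in Assumptions 1.d and 1.e. Then $\|\nabla^2g_T\|\le K_T$ on the ball. For all $\theta$ on the segment from $\theta_0$ to $\hat\theta_T$, it follows that
\[
\|\nabla g_T(\theta)-w_T\|\le e_T:=\|\nabla g_T(\theta_0)-w_T\|+K_T\|\hat\theta_T-\theta_0\|=o_p(1).
\]
At $\theta=\hat\theta_T$ this is the claim about $\hat v_T$. By the mean value theorem it also gives
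\[
\big|m_n\big(g_T(\hat\theta_T)-g_T(\theta_0)\big)-w_T'Z_T\big|\le e_T\|Z_T\|=o_p(1).
\]
Here $m_n$ may be replaced by $m_T$, because $m_T/m_n\to1$ and $w_T'Z_T=O_p(1)$. Assumption 1.e then allows us to replace $g_T(\theta_0)$ by $\psi_{T+1}(\theta_0)$, which is the claim about $M_T$.
\end{proof}

\subsection{Proof of the Corollary}

\begin{proof}[Proof of Corollary \ref{cor:1}]
For $h\in BL$ and a standard normal vector $U$, the map $\Upsilon\mapsto\EE[h(\Upsilon^{1/2}U)]$ is continuous on covariance matrices. This gives Assumption \ref{as:4}. When $\hat\sigma_T>0$, the cdf $\widehat F_T$ has Lipschitz constant $(2\pi\hat\sigma_T^2)^{-1/2}$, so $1/\hat\sigma_T^2=O_p(1)$ implies stochastic uniform equicontinuity. Finally, in the SPL scheme $\hat\sigma_T^2=\hat v_T'\hat\Upsilon(\X_{1:T_E})\hat v_T=O_p(1)$ by Lemma \ref{lem:lin}. The standard normal quantile function $\Phi^{-1}$ is continuous on $(0,1)$, so $\widehat F_T^{-1}=\hat\sigma_T\Phi^{-1}$ is stochastically equicontinuous at each $u\in(0,1)$.
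\end{proof}

\end{document}
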